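# Sharp Off-Policy Evaluation with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a policy can be evaluated offline when its Q-function is linear and the rewards have only a moment of order $1+\alpha$. Zhu, Wan, Qi, Luo and Shi (2024) bound the error of a median-of-means estimator by a multiple of $\lambda_{\min}^{-1}M(\log(1/\delta)/n)^{\alpha/(1+\alpha)}$, where $M$ is the moment norm, under an invertibility condition and a sample-size condition. We replace $\lambda_{\min}^{-1}$ by an $L_1$ coverage coefficient $C_1\le 2\lambda_{\min}^{-1}$, which is finite whenever the value is identifiable. For $\alpha<1$ and every fixed sampling distribution and transition kernel, the minimax error is asymptotically equal to $c_\alpha C_1M(\log(1/\delta)/n)^{\alpha/(1+\alpha)}$, with $c_\alpha$ explicit. One estimator attains this limit without knowing either distribution, whereas the earlier estimator can miss it by an arbitrarily large factor. Under the original invertibility condition, we also find the worst-case error for every sample size and discount factor, up to absolute constants.

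## 1 INTRODUCTION

Offline reinforcement learning (RL) uses logged transitions in place of new experiments. Its basic statistical task is off-policy evaluation (OPE): estimating the value of one policy from data generated by another.

Most OPE theory assumes bounded rewards, which excludes quantities such as financial losses and network delays. Zhu et al. (2024) assume only $(\mathbb E|R|^{1+\alpha})^{1/(1+\alpha)}\le M$ for some $\alpha\in(0,1]$. Their estimator `ROAM-DM` runs least-squares temporal difference learning (LSTD) on disjoint blocks and takes a median. For a linear Q-function, their Theorem 2 gives, with probability $1-\delta$, an error of order

$$
\lambda_{\min}^{-1}M\Big(\frac{\log(1/\delta)}{n}\Big)^{\frac{\alpha}{1+\alpha}}\qquad\text{when } n\gg\lambda_{\min}^{-2}\log(1/\delta).\tag{1}
$$

Here $\lambda_{\min}$ is the smallest eigenvalue of a matrix that is assumed positive definite. The exponent of $n$ is already optimal for a scalar mean. What remains to be understood is the coefficient, which measures the cost of being off-policy.

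A two-armed bandit shows that $\lambda_{\min}^{-1}$ can be far from the right coefficient. Suppose the target arm has mean $\theta$ and is logged with small probability $\mu$, while the other arm has mean $\sqrt\mu\,\theta$. Least squares gives the rare arm a weight near $1/(2\mu)$, which magnifies any outlier on that arm. A rescaled plain average is unbiased and uses no weight above $\mu^{-1/2}$. Under a bound on the marginal moment of the reward, the largest weight determines the error.

We therefore look for the smallest weights that balance the Bellman equation, and combine them with a sharp robust mean.

### 1.1 Contribution

First, we prove a finite-sample bound that needs no invertibility, overlap or minimum sample size (Theorem 1). Its heavy-tailed term has an explicit constant and no dimension factor.

Second, for $\alpha<1$ we determine the asymptotic minimax error exactly, for every sampling distribution, transition kernel and bounded feature map (Theorem 2). The coefficient is an $L_1$ coverage measure under a marginal moment bound, and an $L_{1+1/\alpha}$ coverage measure under a conditional one. Ignorance of the dynamics costs nothing in the limit. The gain over (1) requires a different estimator: in the bandit above, `ROAM-DM` loses a factor of order $\lambda_{\min}^{-1/2}$ (Proposition 4).

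Third, under the assumptions behind (1), we determine the worst-case error jointly in $n,\delta,\alpha,M,\lambda_{\min}$ and the discount factor (Theorem 3). This removes the sample-size condition in (1) and identifies an unavoidable dependence on the horizon.

## 2 RELATED WORKS

**Off-Policy Evaluation.** With bounded rewards, linear OPE is studied by Duan and Wang (2020), Perdomo et al. (2023) and Amortila et al. (2026). The last of these bounds the LSTD error by a "feature-dynamics coverage", a normalized second moment of the LSTD weights. Kallus and Uehara (2022) and Mou et al. (2023) give instance-wise optimality results under finite variance. Our coefficients are $L_k$ versions of the $L_2$ Bellman error transfer coefficient of Song et al. (2023).

**Balancing Weights.** Choosing small weights subject to approximate balance follows Zubizarreta (2015). For RL, see Uehara et al. (2020) and Li and Jiang (2026). Optimizing over instruments goes back to Chamberlain (1987), and limiting the influence of one observation to work such as Krasker and Welsch (1982). The duality between weights and two-point lower bounds is in the tradition of Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Our second algorithm uses a transposed temporal difference (TD) recursion, as Hallak and Mannor (2017) do for density ratios. Its mean-square analysis is of the kind used by Bhandari et al. (2021).

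**Robust Estimation and RL.** The constant $c_\alpha$ is known for a scalar mean. The upper bound is due to Catoni (2012) for $\alpha=1$, and to Lee et al. (2020) and Bhatt et al. (2022) for $\alpha<1$. Van Parys and Zwart (2026) prove that the latter is sharp. Our contribution concerns the off-policy coefficient and its attainment under unknown dynamics.

Cayci and Eryilmaz (2023) and Liu et al. (2023) study robust TD-type methods, and Huang et al. (2023) study online regret. For linear bandits, Tajdini et al. (2025) use the $(1+\alpha)$-th moment of least-squares weights. Tajdini et al. (2026) obtain the optimal rate $((d+\log(1/\delta))/n)^{\alpha/(1+\alpha)}$ for a whole regression vector, under centered conditional moments. To our knowledge, none of these works identifies the instance-wise error of heavy-tailed OPE.

## 3 PRELIMINARIES

**Markov decision process.** Consider a Markov decision process (MDP) with transition kernel $\mathcal P$, reward kernel $\mathcal R$, discount factor $\gamma\in[0,1)$ and known initial distribution $\mathbb G$. The state-action space is standard Borel. We write $X=(S,A)$ and $r(x)=\mathbb E[R\mid X=x]$. The target policy $\pi$ has Q-function $Q^\pi$ and value $J^\pi=\mathbb E^\pi\sum_{t\ge0}\gamma^tR_t$.

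A known feature map $\phi$ takes values in $\mathbb R^d$ and has Euclidean norm $\|\phi(x)\|\le1$. Define

$$
\phi^\pi(s)=\mathbb E_{A\sim\pi(\cdot|s)}\phi(s,A),\qquad \phi_0=\mathbb E_{S\sim\mathbb G}\phi^\pi(S),\qquad \xi(x)=\mathbb E[\phi^\pi(S')\mid X=x],
$$

$$
Z=\phi(X)-\gamma\phi^\pi(S'),\qquad \psi(x)=\mathbb E[Z\mid X=x].
$$

The vector $Z$ is observed and $\|Z\|\le2$, but $\psi$ is unknown. If $Q^\pi=\phi^\top\theta^*$, the Bellman equation gives

$$
r=\psi^\top\theta^*,\qquad J^\pi=\phi_0^\top\theta^*.\tag{2}
$$

Conversely, if $r=\psi^\top\theta$ everywhere and $\mathbb E[|R|\mid X=x]$ is bounded, telescoping gives $Q^\pi=\phi^\top\theta$. We exclude the trivial case $\phi_0=0$.

**Problem Formulation.** The data are $n$ tuples $(X_t,R_t,S_t')$ with $X_t\sim b$. We call $(b,\mathcal P,\phi,\pi,\mathbb G,\gamma)$ the *design*. The *minimax error* over a family of problems is the infimum of those $\Delta$ for which some estimator satisfies $\mathbb P(|\widehat J-J^\pi|>\Delta)\le\delta$ on the whole family.

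We write $\|f\|_k$ for the $L_k(b)$ norm and $c$ for positive absolute constants. With $0^0=1$, put

$$
p=1+\alpha,\qquad q=\frac{1+\alpha}{\alpha},\qquad \varepsilon=\frac{\log(4/\delta)}n,\qquad c_\alpha=\sqrt{1+\alpha}\,(1-\alpha)^{\frac{1-\alpha}{2(1+\alpha)}}\le\sqrt2 .
$$

**Definition 1 (Coverage).** For $k\ge1$, with $0/0=0$,

$$
C_k=\sup_{\theta\in\mathbb R^d}\frac{|\phi_0^\top\theta|}{\|\psi^\top\theta\|_k}.
$$

Let $W$ be the orthogonal complement of $\{\theta:\psi(X)^\top\theta=0\text{ a.s.}\}$. Then $\psi(X)\in W$ almost surely. Moreover, $C_k$ is finite exactly when $\phi_0\in W$, and the supremum is then attained on the unit sphere of $W$.

**Robust means.** We use two known tools, whose short proofs are in Appendix A1.1. The first is Catoni's bound in supermartingale form (see Wang and Ramdas, 2023), with the sharp scalar constant.

**Proposition 1.** *Let $Y_1,\dots,Y_n$ be adapted with finite $p$-th moments, and let $\mathbb E_{t-1}$ denote expectation given the past. Fix $M>0$ and put $\nu=q\varepsilon^{1/p}/(c_\alpha M)$. Outside an event of probability at most $\delta/2$, the inequality $n^{-1}\sum_t\mathbb E_{t-1}|Y_t|^p\le M^p$ implies*

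$$
\Big|\frac1{n\nu}\sum_t\operatorname{arsinh}(\nu Y_t)-\frac1n\sum_t\mathbb E_{t-1}Y_t\Big|\le c_\alpha M\varepsilon^{1/q}.
$$

The second is the median-of-means (MM) principle (see Lugosi and Mendelson, 2019). From now on, $K=\lceil8\log(2/\delta)\rceil$.

**Proposition 2.** *If $K$ independent estimates each have mean absolute error at most $\Delta$, their median has error at most $4\Delta$ with probability at least $1-\delta/2$.*

We also use the inequality of von Bahr and Esseen (1965). For martingale differences $Y_t$ and $1\le p\le2$,

$$
\mathbb E\Big|\sum_tY_t\Big|^p\le2\sum_t\mathbb E|Y_t|^p.\tag{3}
$$

## 4 BALANCING FOR ROBUST OPE

### 4.1 Balancing with Bounded Weights

Suppose $|g|\le1$ and $\mathbb E[g(X)Z]=a\phi_0$ for a scalar $a>0$. By (2), $J^\pi=\mathbb E[g(X)R]/a$, so we want $a$ as large as possible.

Let $\mathcal G$ be a class of $[-1,1]$-valued functions containing $0$. With $\inf\emptyset=\infty$, define

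$$
C(\mathcal G)=\inf\{1/a:\ a>0,\ \mathbb E[g(X)Z]=a\phi_0\text{ for some }g\in\mathcal G\}.
$$

We say that $\mathcal G$ has *complexity* $\Gamma$ if

$$
\mathbb E\sup_{g\in\mathcal G}\Big\|\sum_{i=1}^N\varsigma_ig(x_i)z_i\Big\|\le\Gamma\sqrt N
$$

for all $N$, all points $x_i$ and all $\|z_i\|\le1$, where the $\varsigma_i$ are independent uniform signs.

Let $\widehat{\mathbb E}_N$ be the average over the first $N$ tuples, with $\widehat{\mathbb E}_0=0$. Put $\rho_0=2$ and

$$
\rho_N=\frac{4\Gamma+\sqrt{8\log(8n/(N\delta))}}{\sqrt N}.
$$

Consider the program

$$
\text{maximize }a\ \text{ over }g\in\mathcal G,\ a\ge0,\quad\text{subject to }\ \|\widehat{\mathbb E}_N[g(X)Z]-a\phi_0\|\le\rho_N.\tag{4}
$$

Its value is positive because $0\in\mathcal G$. We assume that suprema over $\mathcal G$ are measurable and that (4) has a measurable solution. This holds for all classes used below.

> **Algorithm 1: Balancing with bounded weights (`BAL`)**
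>
> **Input:** data, $\mathcal G,\Gamma,\delta,\alpha,M$.
>
> 1. Let $N(1)=0$. For $t\ge2$, let $N(t)$ be the largest power of two strictly below $t$.
> 2. For $t=1,\dots,n$, let $(g_t,a_t)$ solve (4) with $N=N(t)$.
> 3. Set $\nu=q\varepsilon^{1/p}/(c_\alpha M)$.
>
> **Output:** $\displaystyle\widehat J=\frac{\sum_t\operatorname{arsinh}(\nu g_t(X_t)R_t)}{\nu\sum_ta_t}$.

Only $O(\log n)$ programs are solved. With high probability, the slack in (4) makes every $a_t$ at least $1/C(\mathcal G)$, including the early ones. All $n$ rewards then contribute fully, which preserves the sharp constant.

**Variant.** The estimator `BAL-MM` needs neither $\alpha$ nor $M$. It solves (4) once, with $N=\lfloor n/2\rfloor$, to obtain $(g,a)$. It forms $K$ blocks of size $\lfloor(n-N)/K\rfloor$ from the remaining data, and returns the median of the block averages of $g(X)R/a$.

### 4.2 Balancing with Adjoint TD

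Under invertibility, balance can instead be maintained by feedback. In the next algorithm, $u_t$ is proportional to the imbalance accumulated so far, and it determines the next weight.

> **Algorithm 2: Adjoint TD with median-of-means (`ADJ-MM`)**
>
> **Input:** data, $\delta$.
>
> 1. If $n<K$, return $0$. Otherwise form $K$ disjoint blocks of size $m=\lfloor n/K\rfloor$, and set $\eta=\max\{1-\gamma,m^{-1/2}\}/16$.
> 2. In each block, start from $u_1=0$. For $t=1,\dots,m$, set $w_t=\phi(X_t)^\top u_t$ and $u_{t+1}=u_t+\eta(\phi_0-w_tZ_t)$.
>
> **Output:** the median over blocks of $m^{-1}\sum_tw_tR_t$.

Given the feature vectors, this takes one pass and $O(nd)$ operations.

## 5 THEORY

We use the following conditions.

**Assumption 1** (Independent transitions). The $n$ tuples are i.i.d.

**Assumption 2** (Marginal moment). $\mathbb E|R|^p\le M^p$ for some $\alpha\in(0,1]$ and $M>0$.

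**Assumption 2′** (Conditional moment). $\mathbb E[|R|^p\mid X]\le M^p$ almost surely.

**Assumption 3** (Realizability). $Q^\pi=\phi^\top\theta^*$ for some $\theta^*\in\mathbb R^d$.

Assumptions 1, 2 and 3 are Assumptions 1, 2 and 4 of Zhu et al. (2024). Assumption 2′ is a stronger alternative, used only in Theorem 2.

**Theorem 1.** *Under Assumptions 1, 2 and 3, for every $n\ge1$ and $\delta\in(0,1)$, `BAL` satisfies, with probability at least $1-\delta$,*

$$
|\widehat J-J^\pi|\le C(\mathcal G)\left[c_\alpha M\Big(\frac{\log(4/\delta)}n\Big)^{\frac\alpha{1+\alpha}}+c\,\|\theta^*\|\frac{\Gamma+\sqrt{\log(4/\delta)}}{\sqrt n}\right].
$$

*If $n\ge2K$, `BAL-MM` satisfies the same bound with an absolute constant in place of $c_\alpha$.*

The cost of learning the weights appears only in the second term, which is of lower order when $\alpha<1$. One can therefore afford a rich class $\mathcal G$. To compare with (1), we recall Assumption 5 of Zhu et al. (2024).

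**Assumption 4** (Invertibility). $\mathbb E[\phi\phi^\top]-\gamma\mathbb E[\xi\xi^\top]\succeq\lambda I$ for some $\lambda\in(0,1]$.

The largest such $\lambda$ is their $\lambda_{\min}$.

**Proposition 3.** *Every class satisfies $C_q\le C_1\le C(\mathcal G)$. In addition:*

1. *The class $\{\phi^\top u:\|u\|\le1\}$ has complexity $1$. Under Assumption 4, it satisfies $C(\mathcal G)\le2/\lambda$.*
2. *The $[-1,1]$-valued functions that are constant on each of $v$ given cells have complexity $\sqrt v$.*
3. *The convex hull of $\{\operatorname{sign}(\phi^\top u):u\in\mathbb R^d\}$ has complexity $c\sqrt d$. If $\psi=F\phi$ for a matrix $F$, it satisfies $C(\mathcal G)=C_1$.*

For the first two classes, (4) is a second-order cone program. The condition $\psi=F\phi$ covers contextual bandits, tabular MDPs and linear Bellman completeness. In those models, Theorem 1 has the leading term $c_\alpha C_1M\varepsilon^{1/q}$ at every sample size.

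Theorem 1 also extends beyond linear models. Its proof works for any norm on $\mathbb R^d$, with $\theta^*$ measured in the dual norm. Suppose $Q^\pi$ lies in a finite class $\mathcal F$ bounded by $V_{\max}$, and take $\phi=(f/V_{\max})_{f\in\mathcal F}$ with the maximum norm. Let $\omega^\pi$ be the density of the normalized discounted occupancy of $\pi$ relative to $b$, so that $\mathbb E[\omega^\pi Z]=(1-\gamma)\phi_0$. A finite $\mathcal G$ has complexity $\sqrt{2\log(2|\mathcal F||\mathcal G|)}$ by the sub-Gaussian maximal inequality. If it contains $\omega^\pi/\|\omega^\pi\|_\infty$, the error is at most

$$
\frac{\|\omega^\pi\|_\infty}{1-\gamma}\left[c_\alpha M\varepsilon^{1/q}+cV_{\max}\sqrt{\frac{\log(4|\mathcal F||\mathcal G|/\delta)}n}\right].
$$

In this setting, an explicit root-$n$ term replaces the uniform ratio error $\|\widehat\omega^\pi-\omega^\pi\|_\infty$ in Theorem 1 of Zhu et al. (2024).

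We now show that $c_\alpha C_1$ is the exact coefficient for every design. Fix a design. Let $\mathfrak R_1(n,\delta)$ be the minimax error over all reward kernels satisfying Assumptions 2 and 3. Define $\mathfrak R_q(n,\delta)$ in the same way with Assumption 2′. In both definitions the estimator may know the design.

**Theorem 2.** *Let Assumption 1 hold, and let $k\in\{1,q\}$ and $\delta<1/2$.*

*(i) If $C_k=\infty$, then $\mathfrak R_k(n,\delta)=\infty$. Otherwise, let $f=\psi^\top\theta$ for a maximizer $\theta$ in Definition 1, and put $h_k=\|f\|_k^k/\sup_x|f(x)|^k$. For every $n$,*

$$
\mathfrak R_k(n,\delta)\ge C_kM\min\{h_k,\ 1-(2\delta)^{1/n}\}^{1/q}.
$$

*(ii) Let $\alpha<1$ and $C_k<\infty$. If $\delta_n\to0$ and $\log(1/\delta_n)=o(n)$, then*

$$
\mathfrak R_k(n,\delta_n)=(1+o(1))\,c_\alpha\,C_k\,M\Big(\frac{\log(1/\delta_n)}n\Big)^{\frac\alpha{1+\alpha}}.
$$

*(iii) One sequence of estimators, depending on neither $b$ nor $\mathcal P$, attains the error in (ii) for every design with $C_k<\infty$.*

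Theorem 2 plays the role of an efficiency bound when variances may be infinite. It uses no completeness, overlap or invertibility condition. The $o(1)$ term is uniform over rewards but depends on the design.

The proof of the upper bound also applies at a fixed $\delta\le1/8$, where (i) matches it up to an absolute constant. For $k=1$, `BAL-MM` attains the optimal error up to an absolute constant without knowing $\alpha$ or $M$.

For comparison with Amortila et al. (2026), suppose the LSTD matrix $\mathbf A=\mathbb E[\phi(X)Z^\top]$ is invertible, and let $w=\phi^\top\mathbf A^{-\top}\phi_0$. Their coverage parameter is $(1-\gamma)^2\|w\|_2^2$. Since $\mathbb E[w\psi]=\phi_0$, Hölder's inequality gives $C_q\le\|w\|_p\le\|w\|_2$.

Finally, we consider the worst case over designs. Put

$$
H=\frac1{1-\gamma+\lambda},\qquad B=MH^{1/q}\lambda^{-1/p},\qquad
\Psi(x)=\min\Big\{B,\ \frac M\lambda x^{1/q}+B\sqrt{\frac{Hx}\lambda}\Big\}.
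$$

**Theorem 3.** *Let $n\ge1$, $\delta\le1/8$, $\alpha\in(0,1]$, $\gamma\in[0,1)$ and $\lambda\in(0,1]$. Over all problems satisfying Assumptions 1, 2, 3 and 4, the minimax error lies between two positive absolute multiples of $\Psi(\varepsilon)$. The upper bound is attained in every dimension by `ADJ-MM`, which uses none of $\alpha,M,\lambda$. The lower bound holds already for $d=1$.*

For fixed $\gamma$, $\Psi(\varepsilon)$ is of order $\lambda^{-1}M\min\{\varepsilon,\lambda\}^{1/q}$. The rate in (1) is thus attainable at every sample size. It improves on the trivial estimate once $n\gg\lambda^{-1}\log(1/\delta)$, whereas (1) requires $n\gg\lambda^{-2}\log(1/\delta)$.

The term $B\sqrt{H\varepsilon/\lambda}$ is the cost of unknown transitions. At $\alpha=1$ it equals $HM\lambda^{-1}\sqrt\varepsilon$. Hence the constant implicit in (1) must depend on $\gamma$, and the second term of Theorem 1 cannot be omitted.

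## 6 EXAMPLES

Both examples have one action, real-valued states, $\phi(s)=s$ and initial state $1$.

**Suboptimality of `ROAM-DM`.** For $\mu\in(0,1)$, take the states $\{0,\sqrt\mu,1\}$, with $b(1)=\mu$ and $b(\sqrt\mu)=1-\mu$. Every transition goes to $0$. Then $\lambda_{\min}=\mu(2-\mu)$, while $C_1=1/\mathbb E\phi\le\mu^{-1/2}$.

**Proposition 4.** *For every block size $m\ge64/\mu$, this design has a reward kernel satisfying Assumptions 2 and 3, with $\theta^*=0$, on which `ROAM-DM` has error at least $M\mu^{-1}m^{-1/q}/24$ with probability at least $3/4$.*

With $K$ blocks, this error is of order $M\mu^{-1}\varepsilon^{1/q}$. On the same problem, Theorem 1 with constant weights gives error at most $c_\alpha M\mu^{-1/2}\varepsilon^{1/q}$.

**A singular LSTD matrix.** This example adapts the two-state chain of Tsitsiklis and Van Roy (1996). Take the states $\{1/2,1\}$ with probabilities $(2/3,1/3)$. Let $\gamma=3/4$, and let every transition go to $1$. Then $\psi=(-1/4,1/4)$ and $\mathbf A=0$, so guarantees that require an invertible $\mathbf A$ do not apply. Nevertheless $C_1=4$, and Theorem 1 attains this coefficient with two cells.

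## 7 CONCLUSIONS AND FUTURE WORKS

For linear OPE with reward moments of order below two, the minimax error of each design is asymptotically the scalar robust-mean error multiplied by an explicit coverage coefficient. Bounded balancing weights attain it. Under invertibility, an adjoint TD recursion attains the worst-case rate at all sample sizes.

Our exact constant uses known $\alpha<1$ and $M$, and a vanishing failure probability. We have not determined the exact constant at a fixed confidence level. Dependent transitions and policy optimization are also left open.

# Supplementary Materials

## A1 THEORETICAL PROOF

The value of $c$ may change from line to line.

### A1.1 Proof of Propositions 1 and 2

Let $\kappa=\sup_{x\ne0}(\sqrt{1+x^2}-1)/|x|^p$. With $y=\sqrt{1+x^2}$, the ratio is $(y-1)^{1-p/2}(y+1)^{-p/2}$. Differentiation shows that it is largest at $y=1/\alpha$, as a limit when $\alpha=1$. Therefore

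$$
\kappa=\alpha^\alpha(1-\alpha)^{(1-\alpha)/2}p^{-p/2}=\alpha^{-1}(c_\alpha/q)^p.
$$

For either sign,

$$
e^{\pm\operatorname{arsinh}x}=\pm x+\sqrt{1+x^2}\le1\pm x+\kappa|x|^p.
$$

It follows that

$$
\exp\sum_{i\le t}\Big\{\pm\big[\operatorname{arsinh}(\nu Y_i)-\nu\mathbb E_{i-1}Y_i\big]-\kappa\nu^p\mathbb E_{i-1}|Y_i|^p\Big\}
$$

is a supermartingale starting at $1$. By Markov's inequality, both terminal values are at most $e^{n\varepsilon}$, except with probability $2e^{-n\varepsilon}=\delta/2$. Under the moment condition, the deviation in Proposition 1 is then at most

$$
\kappa\nu^\alpha M^p+\varepsilon/\nu=(1/p+1/q)\,c_\alpha M\varepsilon^{1/q}=c_\alpha M\varepsilon^{1/q}.
$$

For Proposition 2, each estimate has error above $4\Delta$ with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-K/8}\le\delta/2$. ∎

### A1.2 Proof of Theorem 1

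Let $D_N=\sup_{g\in\mathcal G}\|\widehat{\mathbb E}_N[gZ]-\mathbb E[gZ]\|$. We have $D_0\le2=\rho_0$. For $N\ge1$, symmetrization gives $\mathbb ED_N\le4\Gamma/\sqrt N$. Changing one tuple changes $D_N$ by at most $4/N$, so McDiarmid's inequality yields

$$
\mathbb P(D_N>\rho_N)\le\frac{N\delta}{8n}.\tag{5}
$$

The powers of two below $n$ sum to at most $2n$. Hence, with probability at least $1-\delta/4$, we have $D_{N(t)}\le\rho_{N(t)}$ for all $t$. We work on this event.

Every pair $(g,a)$ with $\mathbb E[gZ]=a\phi_0$ and $a>0$ is feasible in (4). Thus $a_t\ge1/C(\mathcal G)$ for all $t$.

The pair $(g_t,a_t)$ depends only on earlier tuples. By its feasibility and the triangle inequality,

$$
e_t:=\mathbb E_{t-1}[g_t(X_t)Z_t]-a_t\phi_0\qquad\text{satisfies}\qquad\|e_t\|\le2\rho_{N(t)}.
$$

Put $Y_t=g_t(X_t)R_t$. Equation (2) and Assumptions 1 and 2 give

$$
\mathbb E_{t-1}Y_t=a_tJ^\pi+e_t^\top\theta^*,\qquad\mathbb E_{t-1}|Y_t|^p\le M^p.
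$$

Apply Proposition 1 and divide by $\bar a=n^{-1}\sum_ta_t$. With total failure probability at most $3\delta/4$,

$$
|\widehat J-J^\pi|\le\frac1{\bar a}\Big[c_\alpha M\varepsilon^{1/q}+\frac1n\sum_t|e_t^\top\theta^*|\Big].\tag{6}
$$

The last average is at most $2\bar\rho\|\theta^*\|$, where $\bar\rho=n^{-1}\sum_t\rho_{N(t)}$. Since $N(t)\ge t/2$ for $t\ge2$ and $\rho_0=2$,

$$
\rho_{N(t)}\le c\,t^{-1/2}\Big(\Gamma+\sqrt{\log(4/\delta)}+\sqrt{\log(n/t)}\Big).
$$

The functions $x^{-1/2}$ and $x^{-1/2}\sqrt{\log(1/x)}$ are decreasing and integrable on $(0,1)$. Comparing the sum with their integrals gives

$$
\bar\rho\le c\,\frac{\Gamma+\sqrt{\log(4/\delta)}}{\sqrt n}.\tag{7}
$$

This proves the bound for `BAL`.

For `BAL-MM`, use (5) at $N=\lfloor n/2\rfloor$ and condition on the first $N$ tuples. As above, $a\ge1/C(\mathcal G)$ and $\mathbb E[g(X)R]=aJ^\pi+e^\top\theta^*$, with $\|e\|\le2\rho_N$. Each block has size $m\ge n/(4K)$. By (3), its average of $g(X)R$ deviates from the mean by at most $4Mm^{-1/q}\le cM\varepsilon^{1/q}$ in expectation. Proposition 2 completes the proof. ∎

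### A1.3 Proof of Proposition 3

We first give a duality lemma, which is also used for Theorem 2.

**Lemma 1.** *Let $C_k<\infty$. Let $\mathcal H$ be a nonempty convex set of bounded functions such that $\sup_{w\in\mathcal H}\mathbb E[w\psi^\top\theta]\ge\|\psi^\top\theta\|_k$ for all $\theta$. For every $0<a<1/C_k$, some $w\in\mathcal H$ satisfies $\mathbb E[w\psi]=a\phi_0$.*

*Proof.* The set $\{\mathbb E[w\psi]:w\in\mathcal H\}$ is a convex subset of $W$, and $a\phi_0\in W$. Suppose $a\phi_0$ is outside this set. Separation in the finite-dimensional space $W$ gives a nonzero $\theta\in W$ with

$$
a\phi_0^\top\theta\ge\sup_{w\in\mathcal H}\mathbb E[w\psi^\top\theta]\ge\|\psi^\top\theta\|_k>0.
$$

Then $aC_k\ge1$, a contradiction. ∎

The inequality $C_q\le C_1$ follows from $\|\cdot\|_1\le\|\cdot\|_q$. If $\mathbb E[g\psi]=a\phi_0$ and $|g|\le1$, then $a|\phi_0^\top\theta|\le\|\psi^\top\theta\|_1$ for all $\theta$. Hence $C_1\le C(\mathcal G)$.

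*Part 1.* The supremum defining the complexity is at most the Frobenius norm of $\sum_i\varsigma_iz_i\phi(x_i)^\top$. Its expectation is at most $\sqrt N$.

Assumption 4 and the inequality $2xy\le x^2+y^2$ give

$$
2u^\top\mathbf Au\ \ge\ (2-\gamma)\|\phi^\top u\|_2^2-\gamma\|\xi^\top u\|_2^2\ \ge\ (1-\gamma)\|\phi^\top u\|_2^2+\lambda\|u\|^2.\tag{8}
$$

Thus $\mathbf A$ is invertible. For $u=\mathbf A^{-\top}\phi_0$, (8) yields $\lambda\|u\|^2\le2u^\top\phi_0\le2\|u\|$. The function $g=\phi^\top u/\|u\|$ satisfies $\mathbb E[gZ]=\phi_0/\|u\|$. Therefore $C(\mathcal G)\le\|u\|\le2/\lambda$.

*Part 2.* Suppose cell $j$ contains $N_j$ of the points. Applying the triangle inequality across cells bounds the expected supremum by $\sum_j\sqrt{N_j}\le\sqrt{vN}$.

*Part 3.* Taking a convex hull does not change the supremum, and each sign function is a difference of two halfspace indicators. It suffices to treat the scalar functions

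$$
(x,z)\mapsto\mathbf 1\{\phi(x)^\top u>0\}\,z^\top\theta,\qquad u\in\mathbb R^d,\ \|\theta\|\le1.
$$

The halfspaces have VC dimension at most $d$. Their empirical $L_2$ covering number at radius $s<1$ is therefore at most $(c/s)^{cd}$. Multiplying by the covering number of the unit ball preserves this form. Dudley's entropy integral then gives $c\sqrt{dN}$. For these two facts, see van der Vaart and Wellner (1996, Theorem 2.6.4 and Corollary 2.2.8).

If $\psi=F\phi$, the class contains $\operatorname{sign}(\psi^\top\theta)$ for every $\theta$. Lemma 1 with $k=1$ gives $C(\mathcal G)\le C_1$. ∎

### A1.4 Proof of Theorem 2

We use Le Cam's two-point argument. Suppose two problems have values $J_0,J_1$ and sample laws $P_0^n,P_1^n$. If their *overlap* $\int\min(dP_0^n,dP_1^n)$ exceeds $2\delta$, the minimax error is at least $|J_0-J_1|/2$. Indeed, at any smaller radius the two success events are disjoint, so the failure probabilities sum to at least the overlap.

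If $C_k=\infty$, some $\theta$ has $\psi(X)^\top\theta=0$ almost surely and $\phi_0^\top\theta\ne0$. All multiples of the deterministic reward $\psi^\top\theta$ produce the same data law, while their values are unbounded. Hence $\mathfrak R_k=\infty$. Assume from now on that $C_k<\infty$.

**Step 1: two reward kernels.** Take $f$ and $h_k$ as in the theorem. For $\bar h\in(0,h_k]$ and $\zeta\in[0,1)$, put $\sigma=\sqrt{1-\zeta^2}$ and

$$
h(x)=\bar h\frac{|f(x)|^k}{\|f\|_k^k}\le1,\qquad
L(x)=M\operatorname{sign}f(x)\cdot\begin{cases}\bar h^{-1/p},&k=1,\\ h(x)^{-1/p},&k=q,\end{cases}
$$

with $L=0$ where $f=0$. Note that $\mathbb Eh(X)=\bar h$. Under $P_\pm$, given $X=x$ and independently of $S'$, let

$$
R=\begin{cases}\pm L(x)&\text{with probability }h(x)(1+\sigma)/2,\\ \mp L(x)&\text{with probability }h(x)(1-\sigma)/2,\\ 0&\text{otherwise.}\end{cases}
$$

For $k=1$ we have $\mathbb E|R|^p=M^p$. For $k=q$ we have $\mathbb E[|R|^p\mid X]\le M^p$. In both cases $h|L|$ is bounded, and the mean reward is

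$$
\pm\sigma hL=\pm\sigma M\bar h^{1/q}f/\|f\|_k.
$$

This is linear in $\psi$, so Assumption 3 holds. Half the distance between the two values is

$$
\sigma C_kM\bar h^{1/q}.\tag{9}
$$

**Step 2: part (i).** Take $\zeta=0$. The two sample laws coincide on the event that all rewards vanish, which has probability $(1-\bar h)^n$. This exceeds $2\delta$ whenever $\bar h<1-(2\delta)^{1/n}$. Taking the supremum of (9) over the admissible $\bar h$ proves (i).

**Step 3: the lower bound in (ii).** Take $\zeta=\alpha<1$. The affinity for one observation is

$$
\beta=\int\sqrt{dP_+dP_-}=1-(1-\alpha)\bar h.
$$

Let $P_\star=\sqrt{dP_+dP_-}/\beta$ and $\ell=\log\frac{1+\sigma}{1-\sigma}$. Under $P_\star$, the log-likelihood ratio takes each of the values $\pm\ell$ with probability $\alpha\bar h/(2\beta)$, and is otherwise zero. Its sum $\Lambda$ over the sample has mean zero and variance $n\alpha\bar h\ell^2/\beta$. By Jensen's inequality,

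$$
\int\min(dP_+^n,dP_-^n)=\beta^n\,\mathbb E_\star e^{-|\Lambda|/2}\ge\beta^n\exp\Big(-\frac\ell2\sqrt{n\alpha\bar h/\beta}\Big).
$$

Fix $\varrho\in(0,1)$ and choose $\bar h=\varrho\varepsilon/(1-\alpha)$. This is admissible for large $n$, since $\varepsilon\to0$. Because $n\varepsilon\to\infty$, the logarithm of the last bound is $-(\varrho+o(1))\log(1/\delta_n)$. The overlap therefore exceeds $2\delta_n$ for large $n$. Now (9) equals

$$
\varrho^{1/q}\sqrt{1-\alpha^2}\,(1-\alpha)^{-1/q}C_kM\varepsilon^{1/q}=\varrho^{1/q}c_\alpha C_kM\varepsilon^{1/q}.
$$

Letting $\varrho\uparrow1$ proves the lower bound.

**Step 4: a weight class for all designs.** Fix a sequence of sets generating the state-action $\sigma$-field. Let $\Pi_j$ be the partition generated by the first $j$ sets. Put $v_n=\max\{2,\log(1/\varepsilon)\}$. Let $\mathcal G_n$ be the $[-1,1]$-valued functions that are constant on the cells of $\Pi_{\lfloor\log_2v_n\rfloor}$. This class has complexity $\sqrt{v_n}$, so (7) gives

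$$
\bar\rho\le c\sqrt{v_n\varepsilon}.\tag{10}
$$

Let $\mathcal H$ consist of the functions $w$ that are constant on the cells of some $\Pi_j$ and satisfy $\sup|w|\le1$ if $k=1$, or $\|w\|_p\le1$ if $k=q$. This set is convex because the partitions are nested. Hölder duality and martingale convergence give

$$
\sup_{w\in\mathcal H}\mathbb E[w\psi^\top\theta]=\sup_j\big\|\mathbb E[\psi^\top\theta\mid\Pi_j]\big\|_k=\|\psi^\top\theta\|_k.
$$

Fix $0<a<1/C_k$. Lemma 1 supplies a bounded $w\in\mathcal H$ with $\mathbb E[wZ]=a\phi_0$. This function depends on neither $n$ nor the rewards.

To obtain uniformity over rewards, let

$$
\kappa_0=\min\{\|\psi^\top\theta\|_1:\theta\in W,\ \|\theta\|=1\}>0.
$$

Since $\|\psi^\top\theta^*\|_1=\|r\|_1\le M$, the projection of $\theta^*$ onto $W$ has norm at most $M/\kappa_0$. Each $e_t$ in (6) lies in $W$. The last average in (6) is therefore at most $2\bar\rho M/\kappa_0$.

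**Step 5: the upper bound for $k=1$.** Run `BAL` with $\mathcal G_n$. For large $n$ we have $w\in\mathcal G_n$, so (6) bounds the error by

$$
a^{-1}M\big(c_\alpha\varepsilon^{1/q}+2\bar\rho/\kappa_0\big).
$$

As $q>2$, (10) gives $\bar\rho=o(\varepsilon^{1/q})$. Let $n\to\infty$ and then $a\uparrow1/C_1$. The same argument applies to `BAL-MM`, with an absolute constant in place of $c_\alpha$.

**Step 6: the upper bound for $k=q$.** Put $\tau=1/v_n$. Run `BAL` with $\mathcal G_n$ and two changes. Add to (4) the constraint

$$
\widehat{\mathbb E}_N|g|^p\le\tau^p+\rho_N,
$$

and compute $\nu$ with $\widetilde M=M(\tau^p+2\bar\rho)^{1/p}$ in place of $M$.

If $g\in\mathcal G_n$, then $|g|^p\in\mathcal G_n$. Apply the proof of (5) with $Z$ replaced by a fixed unit vector. Except with additional probability $\delta/4$, all $g\in\mathcal G_n$ and all $t$ satisfy

$$
\big|\widehat{\mathbb E}_{N(t)}|g|^p-\mathbb E|g|^p\big|\le\rho_{N(t)}.
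$$

Assumption 2′ then gives $n^{-1}\sum_t\mathbb E_{t-1}|Y_t|^p\le\widetilde M^p$.

For large $n$, $\tau w\in\mathcal G_n$. On the two deviation events, $(\tau w,\tau a)$ is feasible in every program, so $\bar a\ge\tau a$. The derivation of (6) now bounds the error, with probability at least $1-\delta_n$, by

$$
\frac Ma\Big[c_\alpha\big(1+2\bar\rho\tau^{-p}\big)^{1/p}\varepsilon^{1/q}+\frac{2\bar\rho}{\tau\kappa_0}\Big].
$$

By (10), $\bar\rho\tau^{-p}\to0$ and $\bar\rho/\tau=o(\varepsilon^{1/q})$. Let $n\to\infty$ and then $a\uparrow1/C_q$.

Finally, $\varepsilon\sim\log(1/\delta_n)/n$, and the estimators in Steps 5 and 6 use neither $b$ nor $\mathcal P$. This proves (ii) and (iii). ∎

### A1.5 Proof of Theorem 3

We repeatedly use $1/2\le H\le1/\lambda$ and its consequence

$$
MH^{-1/q}\lambda^{-1/p}=H^{-2/q}B\le2B.\tag{11}
$$

**Step 1: the size of $\theta^*$.** Let $D=2\theta^{*\top}\mathbf A\theta^*=2\mathbb E[Q^\pi(X)R]$. By (8) and $\|\phi\|\le1$,

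$$
\|Q^\pi\|_2^2\le HD,\qquad\|Q^\pi\|_\infty^2\le\|\theta^*\|^2\le D/\lambda.
$$

Hölder's inequality and interpolation give

$$
D\le2M\|Q^\pi\|_q\le2M(HD)^{1/q}(D/\lambda)^{1/2-1/q}.
$$

Consequently $\|\theta^*\|\le\sqrt{D/\lambda}\le2B$.

**Step 2: the error in one block.** Let $\widetilde J=m^{-1}\sum_tw_tR_t$. The recursion implies $m^{-1}\sum_tw_tZ_t=\phi_0-u_{m+1}/(\eta m)$. Together with (2), this gives

$$
\widetilde J-J^\pi=\frac1m\sum_tw_t\{R_t-r(X_t)\}+\frac1m\sum_tw_t\{\psi(X_t)-Z_t\}^\top\theta^*-\frac{u_{m+1}^\top\theta^*}{\eta m}.
$$

Put $U_t=\mathbb E\|u_t\|^2$ and $V_t=\mathbb Ew_t^2\le U_t$. Let $U=\max_{t\le m+1}U_t$ and $V=m^{-1}\sum_{t\le m}V_t$.

Both sums consist of martingale differences. Since $u_t$ is independent of tuple $t$, each term of the first sum has $p$-th absolute moment at most $U^{p/2}(2M)^p$. Each term of the second has variance at most $V_t\|\theta^*\|^2$. By (3) and Step 1,

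$$
\mathbb E|\widetilde J-J^\pi|\le4M\sqrt U\,m^{-1/q}+2B\sqrt{V/m}+\frac{2B\sqrt U}{\eta m}.\tag{12}
$$

Let $G_t=(1-\gamma)V_t+\lambda U_t$, so that $G_t\ge V_t/H$. Expand $\|u_{t+1}\|^2$, and use (8) and $\|\phi_0-w_tZ_t\|^2\le2+8w_t^2$. This yields

$$
U_{t+1}\le U_t+2\eta\sqrt{U_t}-\eta G_t+2\eta^2+8\eta^2V_t.\tag{13}
$$

**Step 3: the case $m\ge H/\lambda$.** Here $m\ge H^2$, so $\eta\le1/(16H)$ and $8\eta^2V_t\le\eta G_t/2$. Also $2\sqrt{U_t}\le G_t/4+4/\lambda$ and $2\eta\le1/\lambda$. Thus (13) gives

$$
U_{t+1}\le U_t-\eta G_t/4+5\eta/\lambda.
$$

Since $G_t\ge\lambda U_t$, induction gives $U\le20/\lambda^2$. Summing over $t$ gives $V\le20H/\lambda$.

We also have $\eta^2H\lambda m\ge1/1024$. If $\lambda\ge1-\gamma$, this follows from $H\lambda\ge1/2$ and $\eta^2m\ge1/256$. Otherwise it follows from $\eta\ge1/(32H)$ and $\lambda m\ge H$. Substitution in (12) gives

$$
\mathbb E|\widetilde J-J^\pi|\le c\Big[\frac M\lambda m^{-1/q}+B\sqrt{\frac H{\lambda m}}\Big].
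$$

By (11), the bracket is at most $3B$. It is therefore at most $3\Psi(1/m)$.

**Step 4: the case $m<H/\lambda$.** The choice of $\eta$ gives $8\eta^2\le\eta(1-\gamma)/2+1/(32m)$. Using $2\eta\sqrt{U_t}\le U_t/m+\eta^2m$ in (13), we obtain

$$
U_{t+1}+\eta(1-\gamma)V_t/2\le(1+2/m)U_t+3\eta^2m.
$$

Hence $U\le3e^2\eta^2m^2$. If $\eta=(1-\gamma)/16$, summing the last display gives $V\le cm$. If $\eta=m^{-1/2}/16$, then $V\le U\le cm$ directly. The last two terms of (12) are thus at most $cB$.

The first term is at most $cM\eta m^{1/p}$. Since $1/p\ge1/2$ and $(H/\lambda)^{-1/2}\le H^{-1}$,

$$
\eta m^{1/p}\le\max\{H^{-1}(H/\lambda)^{1/p},\ (H/\lambda)^{1/p-1/2}\}=H^{-1/q}\lambda^{-1/p}.
$$

By (11), $\mathbb E|\widetilde J-J^\pi|\le cB=c\Psi(1/m)$.

**Step 5: aggregation.** If $n\ge K$, then $1/m\le2K/n\le16\varepsilon$. Proposition 2 bounds the final error by $c\Psi(\varepsilon)$. If $n<K$, then $\varepsilon>1/8$ and $\Psi(\varepsilon)\ge B/4$, while the output $0$ has error at most $2B$. This proves the upper bound.

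**Step 6: a lower bound from the rewards.** Both lower-bound constructions have one action and $\phi(s)=s$. First take the states $\{0,1\}$, with initial state $1$, $b(1)=\lambda$, and all transitions going to $0$. Assumption 4 holds, $C_1=1/\lambda$ and $h_1=\lambda$.

For $\delta\le1/8$ we have $1-(2\delta)^{1/n}\ge\min\{1,\varepsilon\}/5$. By Theorem 2(i), the minimax error is at least $cT_1$, where

$$
T_1=M\lambda^{-1}\min\{\lambda,\varepsilon\}^{1/q}.
$$

**Step 7: a lower bound from the transitions.** We show that the minimax error is also at least $cT_2$, where

$$
T_2=B\min\{1,\sqrt{H\varepsilon/\lambda}\}.
$$

If $\gamma<1/2$ or $\lambda>1/16$, then $H\le16$ and $T_2\le16T_1$, so Step 6 suffices. Assume therefore that $\gamma\ge1/2$ and $\lambda\le1/16$. Put

$$
D(z)=1-\gamma+\gamma z,\qquad z_0=4\lambda,\qquad D_0=D(z_0),\qquad\mu=4\lambda/D_0.
$$

Then $4\lambda\le D_0\le\min\{1,4/H\}$, and in particular $\mu\le1$. Let $\Delta=\frac14\min\{D_0,\sqrt{\varepsilon/\mu}\}$ and $z_1=z_0+\Delta\le1/2$.

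For $z\in\{z_0,z_1\}$, take the states $\{0,1/2,1\}$ with initial state $1/2$, $b(1/2)=\mu$ and $b(0)=1-\mu$. States $0$ and $1$ are absorbing. State $1/2$ moves to $1$ with probability $(1-z)/2\in[1/4,1/2]$, and otherwise moves to $0$. Assumption 4 holds because

$$
\mathbb E\phi^2-\gamma\mathbb E\xi^2=\frac\mu4\{1-\gamma(1-z)^2\}\ge\frac{\mu D(z)}4\ge\lambda.
$$

Let $r_0=M\mu^{-1/p}$, and use the deterministic reward $\psi\theta$ with $\theta=2r_0/D(z)$. Since $\psi(1/2)=D(z)/2$, the observed rewards in both problems are $r_0$ at state $1/2$ and $0$ at state $0$. Assumptions 2 and 3 hold, and the value is $r_0/D(z)$.

The sample laws differ only in the transitions from $1/2$. Bounding the Bernoulli Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$
\mathrm{KL}\le n\mu\frac{(\Delta/2)^2}{3/16}\le\frac1{12}\log(4/\delta).
$$

The overlap is at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Hence it is at least $\frac12(\delta/4)^{1/12}$, which exceeds $2\delta$ for $\delta\le1/8$.

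We have $r_0/D_0=M(4\lambda)^{-1/p}D_0^{-1/q}\ge B/4$. The two values therefore differ by

$$
\frac{r_0}{D_0}\cdot\frac{\gamma\Delta}{D_0+\gamma\Delta}\ge\frac{B\Delta}{16D_0}=\frac B{64}\min\Big\{1,\sqrt{\frac\varepsilon{4\lambda D_0}}\Big\}\ge\frac{T_2}{256}.
$$

The two-point argument gives the claimed bound.

To finish, note that $\Psi(\varepsilon)\le T_1+T_2$ if $\varepsilon\le\lambda$. If $\varepsilon>\lambda$, then $\Psi(\varepsilon)\le B\le\sqrt2\,T_2$. ∎

### A1.6 Proof of Proposition 4

Put $h=1/(16m\mu)$ and

$$
y=\frac M2\mu^{-1/p}h^{1/q}\ge\frac M8\mu^{-1}m^{-1/q}.
$$

At state $1$, let $R=y(1-I/h)$ with $I\sim\mathrm{Bernoulli}(h)$. Let all other rewards be zero. Then $\theta^*=J^\pi=0$, and $(\mathbb E|R|^p)^{1/p}\le2y\mu^{1/p}h^{-1/q}=M$.

Let $N_1$ count the visits to state $1$ in a block. Chebyshev's inequality gives $\mathbb P(N_1<m\mu/2)\le4/(m\mu)\le1/16$. The probability that any of these visits has $I=1$ is at most $m\mu h=1/16$. Outside these two events, the LSTD estimate from the block is

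$$
\frac{\sum_t\phi(X_t)R_t}{\sum_t\phi(X_t)^2}=\frac{yN_1}{N_1+\mu(m-N_1)}\ge\frac y3.
$$

By Markov's inequality, at least half of the blocks violate this bound with probability at most $1/4$. Otherwise the median is at least $y/3\ge M\mu^{-1}m^{-1/q}/24$. ∎
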